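# The Value of Disturbance Measurements in Online Control of Unknown Time Varying Systems with Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muthirayan, Du, Shen and Khargonekar obtain regret $\widetilde O(\Gamma^{1/5}T^{4/5})$ for an unknown linear system that changes $\Gamma$ times in $T$ steps, assuming that the disturbance is measured at every step. We study the best possible expected regret when it may be measured only $N$ times. We use their setting with stable dynamics, exact state observations, matched disturbances and convex costs. We also assume bounded system matrices, a uniformly left invertible input matrix, at least two inputs, an oblivious adversary and a known bound $\Gamma\ge2$. Against disturbance action policies that switch with the system, the minimax regret is $\widetilde\Theta\big(\sqrt{\Gamma T}+(\Gamma T)^{2/3}(N+\Gamma)^{-1/3}\big)$ for every $N$. Against a fixed disturbance action policy it is $\widetilde\Theta\big(\sqrt T+\Gamma T/(N+\sqrt{\Gamma T})\big)$, provided $\Gamma\ge T^{1/3}$ and $N\le T/400$. Thus $\sqrt{\Gamma T}$ is a critical budget: up to logarithmic factors, measurements stop helping there for the first benchmark and start helping there for the second. The lower bounds allow adaptively timed measurements that reveal the entire past. The upper bounds use a random schedule drawn in advance.

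## I. Introduction

Online control compares a learning controller with the best policy in hindsight, under arbitrary disturbances and convex costs. The usual benchmark is the class of Disturbance Action Control (DAC) policies, whose inputs are linear in recent disturbances. For a known system, regret $\widetilde O(\sqrt T)$ is achievable against a fixed policy [2]. Against a sequence of policies with path length $P$, the bound is $\widetilde O(\sqrt{T(1+P)})$ [3]. For an unknown time invariant system, the algorithms of [4], [5] achieve $\widetilde O(T^{2/3})$.

An unknown system that changes is harder to control, because an unexpected state can be explained either by a disturbance or by a change. Minasyan et al. [6] show that regret can be linear when disturbances are not measured and the system changes at every step. They also give upper bounds in terms of the variance of the system parameters. Muthirayan et al. [1] assume that every disturbance is measured. They use change point detection to obtain regret $\widetilde O(\sqrt{T(1+P)}+\Gamma^{1/5}T^{4/5})$ under $\Gamma$ changes. They prove no lower bound, and leave the removal of disturbance feedback to future work.

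These two information structures are the ends of a range. We ask: *how small can the regret be if the disturbance is measured $N$ times?*

**Contribution**: We work in the matched disturbance setting S-1 of [1], with an added invertibility assumption (Assumption 1(ii)). For $\Gamma\ge2$ and at least two inputs, we prove that the minimax expected regret has the following orders, up to logarithmic factors.

| Budget | Best switching DAC policy | Best fixed DAC policy ($\Gamma\ge T^{1/3}$, $N\le T/400$) |
|---|---|---|
| $N\le\Gamma$ | $\Gamma^{1/3}T^{2/3}$ | $\sqrt{\Gamma T}$ |
| $\Gamma\le N\le\sqrt{\Gamma T}$ | $(\Gamma T)^{2/3}N^{-1/3}$ | $\sqrt{\Gamma T}$ |
| $N\ge\sqrt{\Gamma T}$ | $\sqrt{\Gamma T}$ | $\sqrt T+\Gamma T/N$ |

The rate in [1] is $T(\Gamma/T)^{1/5}$. Under our assumptions and for their switching benchmark, the exponent $1/5$ improves to $1/3$ with no measurements and to $1/2$ with $\sqrt{\Gamma T}$ measurements. Neither exponent can be improved further.

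The closest results on observation budgets concern prediction without dynamics. Label efficient prediction is analyzed in [7], and Cheng et al. [8] find a threshold in the number of extra observations for bandits with switching costs. An observation there reveals a loss. Here a few measurements identify the whole system, but only until a change that the controller may not notice. A recent result obtains logarithmic regret per change for minimum variance control, with independent disturbances and passively detectable changes [9]. In our hard instances, detecting a change requires a measurement or costly inputs.

Our lower bounds use the multiscale random walk of Dekel et al. [10] and the perturbation of Simchowitz and Foster [11], which leaves a closed loop unchanged. We place these in rare episodes and bound the joint value of probing and measuring. For the fixed benchmark, we also arrange that a single DAC policy responds correctly to every hidden change. The sources of the algorithmic components are credited in Section IV.

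*Notation*: $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $B^+$ is the pseudoinverse. The notation $O(\cdot)$ hides constants depending on the dimensions and on $\kappa,\gamma$ below. A tilde also hides powers of $\log T$. Signals with nonpositive time index are zero.

## II. Problem Formulation

The state $x_t\in\mathbb R^n$, the input $u_t\in\mathbb R^m$ and the disturbance $w_t\in\mathbb R^m$ satisfy
$$x_{t+1}=A_tx_t+B_t(u_t+w_t),\qquad x_1=0. \tag{1}$$
An instance is a sequence $(A_t,B_t,w_t,c_t)_{t\le T}$, fixed before the run and unknown to the controller. A *change* occurs at $t$ if $(A_t,B_t)\ne(A_{t-1},B_{t-1})$.

At time $t$ the controller chooses any $u_t\in\mathbb R^m$, possibly at random, and pays $c_t(x_t,u_t)$. It then observes the function $c_t$ and the state $x_{t+1}$. After this it may *request* the value of $w_t$. At most $N$ requests are allowed. The case $N=T$ is the information structure of [1].

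Let $G_t^{[k]}=A_{t+k-1}\cdots A_{t+1}B_t$ be the response of $x_{t+k}$ to the input at time $t$. Fix $\kappa\ge1$ and $\gamma\in(0,1)$.

**Assumption 1 (System).** (i) $\|G_t^{[k]}\|_2\le\kappa(1-\gamma)^{k-1}$ and $\|w_t\|\le\kappa$. (ii) $\|A_t\|_2\le\kappa$, and $B_t$ has full column rank with $\|B_t^+\|_2\le\kappa$.

**Assumption 2 (Cost Functions).** Each $c_t$ is convex, and for state-input pairs $z,z'$,
$$|c_t(z)-c_t(z')|\le\kappa\max\{1,\|z\|,\|z'\|\}\,\|z-z'\|.$$

*Remark 1 (System Assumptions).* Assumption 1(ii) is not made in [1]. Some condition of this kind is needed once measurements are limited. If $B_t=0$, the $w_t$ are independent signs and $c_t(x,u)=|u-w_{t-1}|$, then every controller has expected regret at least $T-1-N$.

Let $h=\lceil\log T/\log(1/(1-\gamma))\rceil$ and $\mathbf w_t=(w_{t-1},\dots,w_{t-h})$. A DAC policy applies $u_t^\star=M_t^\star\mathbf w_t$, where
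$$M_t^\star\in\mathcal M=\{[M^{[1]},\dots,M^{[h]}]:\|M^{[k]}\|\le\kappa\}.$$
It uses the true disturbances, whatever the budget. Write $x^\star_t$ for its state. Its path length is $\sum_t\|M^\star_{t+1}-M^\star_t\|$. As in [1], it is a *switching policy* if $M^\star_t$ changes only when the system does. The regret is
$$R_T(M^\star)=\sum_{t=1}^Tc_t(x_t,u_t)-\sum_{t=1}^Tc_t(x_t^\star,u_t^\star).$$

**Definition 1 (Minimax Regret).** Let $\mathcal R(T,\Gamma,N,P)=\inf\sup\mathbb ER_T(M^\star)$. The infimum is over controllers making at most $N$ requests. The supremum is over instances satisfying Assumptions 1 and 2 with at most $\Gamma$ changes, and over policies of path length at most $P$. Define $\mathcal R^{\rm sw}(T,\Gamma,N)$ in the same way with switching policies.

Throughout, $T\ge400$, $2\le\Gamma\le T$ and $0\le N,P\le T$. Controllers may depend on these parameters and on $\kappa,\gamma$. We write
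$$S=\min\{\Gamma,1+P\},\qquad L=\frac{T}{N+\Gamma}.$$

## III. Regret Lower Bounds

**Hard System**: Write $x_t=(y_t,z_t)$ and $u_t=(f_t,a_t)$. For $\lambda\in\{0,1\}$, a hidden mode $\vartheta_t\in\{0,\Delta\}$ and a noise sequence $W_t$, let
$$A_t=\begin{pmatrix}-\lambda\vartheta_t&0\\0&0\end{pmatrix},\qquad B_t=\begin{pmatrix}1&\vartheta_t\\0&1\end{pmatrix},\qquad w_t=\begin{pmatrix}W_t+\vartheta_t\\-1\end{pmatrix}. \tag{2}$$
With $d_t=a_t-\lambda y_t$, the dynamics are
$$y_{t+1}=f_t+W_t+\vartheta_td_t,\qquad z_{t+1}=a_t-1. \tag{3}$$
The mode equals $\Delta$ only in rare episodes, and the cost rewards large $y_{t+1}$. The disturbance is chosen so that the mode is invisible when $d_t=0$.

**Instance 1 ($\lambda=0$)**: The best action is $a_t=1$ in the rare episodes and $a_t=0$ otherwise. Moving $a_t$ is costly, and $W_t$ is a multiscale random walk, so holding $a_t$ fixed reveals little.

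**Instance 2 ($\lambda=1$)**: The controller pays $d_t^2/2$, so the best choice is $d_t=\vartheta_t$. The fixed DAC policy that copies the first coordinate of $w_{t-1}$ into $a_t$ nearly achieves this. A controller that does not see $w_{t-1}$ must pay to learn the mode.

**Main Result**: These instances give parts (ii) and (iii) below. Part (i) is standard and is included for completeness.

**Theorem 1 (Lower Bounds).** *Let $n\ge m\ge2$, $\kappa\ge6$ and $\gamma\le3/4$. There is an absolute constant $c>0$ such that:*

*(i) $\mathcal R(T,\Gamma,N,P)\ge c\sqrt{T(1+P)}$.*

*(ii) If $P\ge2$, then*
$$\mathcal R(T,\Gamma,N,P)\ge\frac{c}{\log^2T}\cdot\frac{(ST)^{2/3}}{(N+S)^{1/3}}.$$

*(iii) If $N\le T/400$, then*
$$\mathcal R(T,\Gamma,N,0)\ge\frac{c}{\log^4T}\cdot\frac{\Gamma T}{N+\sqrt{\Gamma T}}.$$

*Parts (i) and (ii) hold for $\mathcal R^{\rm sw}$ with $P=S=\Gamma$. All parts remain true if a request at time $t$ reveals $(A_s,B_s,w_s)$ for every $s\le t$.*

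The proof is in Appendix A.

## IV. Online Learning Control Algorithm

Let $\ell_0=m(n+1)^2$. Divide time into blocks of length $h+\ell_0$, and apply zero input in any leftover steps. Block $b$ starts at time $t_b$. Its impulse response $\bar G_b=[G_{t_b}^{[1]},\dots,G_{t_b}^{[h]}]$ lies in the convex set
$$\mathcal G=\{G:\|G^{[k]}\|_2\le\kappa(1-\gamma)^{k-1}\}.$$

### A. Online Estimation

For each block, draw independent coins $I_b\sim\mathrm{Bernoulli}(\epsilon)$ and $C_b\sim\mathrm{Bernoulli}(\nu)$.

**Probing**: If $I_b=1$, apply a uniformly random $\varsigma\in\{\pm1\}^m$ at time $t_b$, followed by $h-1$ zero inputs. Record $Z_b^{[k]}=x_{t_b+k}\varsigma^\top$ for $k\le h$. This is an unbiased estimate of $\bar G_b$. Sparse random probing of this kind is used in [6].

**Calibration**: If $C_b=1$, then in each of the last $\ell_0$ steps add an independent dither, uniform on the ball of radius $1/T$, and request $w_t$. Fit $(A,B)$ to these transitions by minimum norm least squares. Let $G_b^{\rm cal}$ be the projection onto $\mathcal G$ of the fitted impulse response.

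**Change Point Detection**: Keep an estimate $\widehat G$, initially zero, and a list, initially empty. At the end of block $b$, do the following in order.

1. If $I_b=1$, append $Z_b$. Let $\bar Z_j$ be the mean of the last $j$ entries. If $\|\bar Z_j-\widehat G\|>3\beta/\sqrt j$ for some $j$, raise an *alarm*: take the least such $j$, set $\widehat G=\mathrm{Proj}_{\mathcal G}\bar Z_j$, and empty the list.
2. If $C_b=1$, set $\widehat G=G_b^{\rm cal}$ and empty the list.

Write $\widehat G_b$ for the estimate at the start of block $b$. Unlike the detector of [1], this one tests every window length.

### B. Online Control Policy

By (1), $u_s+w_s=B_s^+[I,-A_s]\zeta_s$, where $\zeta_s=(x_{s+1},x_s)$. We estimate this inverse from $\widehat G_b$. Let $\Pi=[I,0,\dots,0]$ and
$$\mathcal T(G)=\begin{pmatrix}G^{[1]}&G^{[2]}&\cdots&G^{[h]}&0\\0&G^{[1]}&\cdots&G^{[h-1]}&G^{[h]}\end{pmatrix}.$$
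Let $\widehat\Lambda_b$ be the minimum norm minimizer of $\|\Lambda\mathcal T(\widehat G_b)-\Pi\|$ over $\|\Lambda\|_2\le\kappa(1+\kappa)$.

For $t$ in block $b$, let $\widehat{\mathbf w}_t$ have entries $\widehat\Lambda_b\zeta_{t-k}-u_{t-k}$ for $1\le k\le h$, and let $\phi_t=(x_t,\dots,x_{t-2h})$. Compute
$$\tilde u_t=M_b\widehat{\mathbf w}_t+\Theta_b\phi_t. \tag{4}$$
The applied input is the projection of $\tilde u_t$ onto the ball of radius $\kappa^2h$, modified by probing and calibration as described above.

The term $\Theta_b\phi_t$ compensates for errors in $\widehat{\mathbf w}_t$. We learn it with leakage, a device from robust adaptive control [12]. This makes the cost of reconstructing the disturbance quadratic in the model error, even for nonsmooth costs. Quadratic sensitivity to model error was obtained for strongly convex costs in [13].

### C. Online Optimization

Let $(p_t,r_t)$ be a subgradient of $c_t$ at $(x_t,u_t)$. Let $\mu_t=\tilde u_t/\|\tilde u_t\|$ if $\|\tilde u_t\|>\kappa^2h$, and $\mu_t=0$ otherwise. Define the affine functions
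$$g_t(G)=r_t+\bar g\mu_t+\sum_{k=1}^hG^{[k]\top}p_{t+k},$$
$$\nabla_b(G)=\sum_{t\text{ in block }b}g_t(G)\widehat{\mathbf w}_t^\top,\qquad\nabla'_b(G)=\sum_{t\text{ in block }b}g_t(G)\phi_t^\top.$$
The term $\bar g\mu_t$ accounts for the projection of the input, as in [14]. Set $M_b=0$ and $\Theta_b=0$ for $b\le3$, and update
$$\begin{aligned}M_{b+3}&=\mathrm{Proj}_{\mathcal M}\big(M_b-\eta\nabla_b(\widetilde G_b)\big),\\ \Theta_{b+3}&=\mathrm{Proj}_{\|\Theta\|\le\bar R}\big(\Theta_b-\eta'(\nabla'_b(\widehat G_b)+2\Theta_b)\big).\end{aligned} \tag{5}$$
The three interleaved sequences accommodate the delay in the gradients [15]. The constants $\beta,\bar g,\bar R$ are $\widetilde O(1)$ and are specified in Appendix B.

**Definition 2 (Parameters).** Set $\nu=N/(6\ell_0T)$ if $N\ge\max\{\Gamma,\ell_0\log_2T\}$, and $\nu=0$ otherwise. There are three tunings.

- *Tuning A:* $\epsilon=0$, $\widetilde G_b=\widehat G_b$, $\eta=\sqrt{(1+P)/T}$ and $\eta'=0$.
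- *Tuning B:* as in A, but with $\epsilon=(\Gamma^2L/T^2)^{1/3}$.
- *Tuning C, for $1+P\le\Gamma$:* $\epsilon=\max\{\sqrt{\Gamma/T},(S\Gamma L/T^2)^{1/3}\}$, $\eta=\sqrt{S/(T+\Gamma L/\epsilon)}$, $\eta'=\sqrt{\Gamma/T}$, and
$$\widetilde G_b=\begin{cases}\widehat G_b+\nu^{-1}C_{b+2}(G^{\rm cal}_{b+2}-\widehat G_b),&\nu>0,\\ \epsilon^{-1}I_{b+2}Z_{b+2},&\nu=0.\end{cases}$$

**Algorithm 1.** In block $b$, apply the policy of Section IV-B. Then update the estimate as in Section IV-A and, if $b\ge3$, compute $M_{b+1}$ and $\Theta_{b+1}$ by (5). If a calibration would exceed the budget, apply zero input from then on.

**Main Result**: The algorithm has the following guarantee.

**Theorem 2 (Upper Bound).** *Suppose Assumptions 1 and 2 hold and there are at most $\Gamma$ changes. With a tuning selected from $(T,\Gamma,N,P)$, Algorithm 1 makes at most $N$ requests and satisfies*
$$\mathbb ER_T(M^\star)\le\widetilde O\Big(\sqrt{T(1+P)}+\min\big\{\Gamma L,\ \sqrt{\Gamma T}+(S\Gamma LT)^{1/3}\big\}\Big)$$
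*for every DAC policy of path length at most $P$.*

The proof is in Appendix B. The next two corollaries assume $n\ge m\ge2$, $\kappa\ge6$ and $\gamma\le3/4$.

**Corollary 1 (Best Switching Policy).** *For every $N$,*
$$\mathcal R^{\rm sw}(T,\Gamma,N)=\widetilde\Theta\Big(\sqrt{\Gamma T}+\frac{(\Gamma T)^{2/3}}{(N+\Gamma)^{1/3}}\Big).$$
*For $P\ge\Gamma$, the same formula holds for $\mathcal R(T,\Gamma,N,P)$ with first term $\sqrt{PT}$.*

A switching policy has path length at most $2\kappa\sqrt h\,\Gamma$. The proof of Theorem 2 is unchanged for path lengths $\widetilde O(P)$, so it applies with $P=\Gamma$. The lower bounds are Theorem 1(i) and (ii).

**Corollary 2 (Fixed and Slowly Varying Policies).** *If $N\le T/400$ and $\Gamma(N+\Gamma)^2\ge S^2T$, then*
$$\mathcal R(T,\Gamma,N,P)=\widetilde\Theta\Big(\sqrt{T(1+P)}+\frac{\Gamma T}{N+\sqrt{\Gamma T}}\Big).$$
*For $P=0$, the second condition holds whenever $\Gamma\ge T^{1/3}$ or $N\ge\sqrt{T/\Gamma}$.*

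The second condition is equivalent to $(S\Gamma LT)^{1/3}\le\sqrt{\Gamma T}$. Also, $\min\{\Gamma L,\sqrt{\Gamma T}\}$ has the same order as $\Gamma T/(N+\sqrt{\Gamma T})$. The corollary follows from Theorem 2 and Theorem 1(i) and (iii).

*Remark 2 (No Disturbance Feedback).* For $N=0$, Theorem 2 gives $\widetilde O(\sqrt{T(P+\Gamma)}+S^{1/3}T^{2/3})$. Theorem 1 matches this for every $P\ge2$. Against a fixed policy, the upper bound is $\widetilde O(T^{2/3}+\sqrt{\Gamma T})$, so the time invariant rate of [4], [5] is retained for up to $T^{1/3}$ changes.

*Remark 3 (Limitations).* The bound of [1] holds with high probability and does not require $P$. Ours holds in expectation and uses $P$ for tuning. Calibration relies on exact observations and exact arithmetic. We do not claim that Theorem 2 is tight outside the ranges in the corollaries and Remark 2.

## V. Conclusion

For matched disturbances and a uniformly left invertible input matrix, we determined up to logarithmic factors how regret against switching DAC policies depends on the number of disturbance measurements. We did the same for fixed policies in the range of Corollary 2. In both cases the critical budget is $\sqrt{\Gamma T}$, and adaptive timing of measurements gains at most logarithmic factors. We have not determined the rate for a fixed policy when both $\Gamma<T^{1/3}$ and $N<\sqrt{T/\Gamma}$, or when $N>T/400$.

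## Appendix A. Proof of Theorem 1

It suffices to take $n=m=2$. For larger dimensions, add decoupled coordinates with no cost or disturbance, and let each extra input drive its own state with unit gain. We construct random instances and bound the average regret, which is at most the worst case regret.

Let $J=\lfloor\log_2T\rfloor+1$, $\sigma=1/(4J^{3/2})$ and $\alpha=10^{-4}$. Choose $0<\Delta\le1/4$ and integers $K\ge1$ and $n_e$ such that
$$\max\{40N,K\}\le n_e\le T/10. \tag{6}$$
Put $q=\alpha K/n_e$ and $\ell=\lfloor(T-2)/n_e\rfloor$. Then $\ell\ge T/(2n_e)\ge5$.

Split $\mathcal I=\{2,\dots,n_e\ell+1\}$ into $n_e$ episodes of length $\ell$. An episode is *eligible* if fewer than $K$ earlier episodes were *active*. An eligible episode is made active with probability $q$, using a fresh coin, and all other episodes are inactive. Set $\vartheta_t=\Delta$ in active episodes and $\vartheta_t=0$ elsewhere. The system (2) then has at most $2K$ changes.

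Index the steps of an episode by $i=1,\dots,\ell$. In each episode draw fresh independent variables $\xi_i$ from $\mathcal N(0,\sigma^2)$ conditioned on $|\xi_i|\le1/J$. The conditioning removes probability $p_0\le2e^{-8J}\le2T^{-8}$. Set $W_t=0$ outside $\mathcal I$.

The costs are deterministic:
$$c_t(x,u)=-\mathbb 1[t-1\in\mathcal I]\,y+\mathbb 1[t\in\mathcal I]\,\big(f+\psi(x,u)\big).$$
By (3), the total cost is $-\sum_tW_t$ plus the sum over episodes of the *excess cost*
$$X=\sum_{t\text{ in the episode}}\big(\psi(x_t,u_t)-\vartheta_td_t\big).$$
The term $-\sum_tW_t$ cancels in the regret.

*Instance 1.* Take $\lambda=0$ and $g=\Delta\ell/2$. Let $\rho(i)$ be $i$ with its lowest nonzero binary digit set to zero. Following [10], set $W_0=0$ and $W_i=W_{\rho(i)}+\xi_i$. With $r(a)=\mathrm{dist}(a,[0,1])$, let
$$\psi=\tfrac\Delta2a+|a-z-1|+r(a)+r(a)^2.$$
The second term equals $|a_t-a_{t-1}|$ by (3).

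*Instance 2.* Take $\lambda=1$, $g=\Delta^2\ell/2$, $W_i=\xi_i$ and $\psi=\frac12(a-y)^2$.

In both instances, $|W_t|\le1$, $\|A_t\|_2\le1/4$ and $\|B_t\|_2,\|B_t^{-1}\|_2\le5/4$. The costs are convex, with subgradients of norm at most $4+2\|(x,u)\|$. Hence Assumptions 1 and 2 hold.

**Lemma 1.** *In each instance there is a nonnegative function $\mathcal E$ of $d_1,\dots,d_\ell$ with the following properties.*

*(a) In an inactive episode, $X\ge\mathcal E$.*

*(b) In an active episode, $X\ge-\min\{g,2\sqrt{g\mathcal E}\}$.*

*(c) Observing the states is equivalent, step by step, to observing $Y_i=\xi_i+\vartheta s_i$. Here $s_i$ is a function of $d_1,\dots,d_i$, and $\sum_is_i^2\le6J(1+\mathcal E)$.*

*Moreover, some DAC policy has total excess cost at most $-g/2$ times the number of active episodes. In Instance 1 this holds if $g\ge4$, for a switching policy of path length at most $2K$. In Instance 2 it holds for a fixed policy.*

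*Proof*: In Instance 1 we have $d_i=a_i$. Let $\bar a_i$ be the projection of $a_i$ onto $[0,1]$, let $r_i=r(a_i)$, and set
$$\mathcal E=\frac\Delta2\sum_i\bar a_i+\sum_{i\ge2}|a_i-a_{i-1}|+\sum_ir_i^2.$$
Since $\frac\Delta2|a_i-\bar a_i|\le r_i$, (a) holds. In an active episode, the same inequality gives $X\ge-\frac\Delta2\sum_i\bar a_i\ge-\min\{g,\mathcal E\}$, which implies (b).

Step $i$ reveals $W_i+\vartheta a_i$. Subtracting the observation at $\rho(i)$ gives $Y_i$ with $s_i=a_i-a_{\rho(i)}$, under the convention $a_0=\bar a_0=r_0=0$. We have
$$s_i^2\le3\big(|\bar a_i-\bar a_{\rho(i)}|+r_i^2+r_{\rho(i)}^2\big).$$
Each index lies in at most $J$ of the intervals $(\rho(i),i]$, and equals $\rho(i)$ for at most $J$ values of $i$. Indeed, in either case there is at most one such $i$ for each power of two $i-\rho(i)$. Therefore
$$\sum_is_i^2\le3J\Big(1+\sum_{i\ge2}|a_i-a_{i-1}|\Big)+3(1+J)\sum_ir_i^2\le6J(1+\mathcal E).$$

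The second coordinate of $w_{t-1}$ is $-1$. A switching policy can therefore apply $a_t=1$ in active episodes and $a_t=0$ elsewhere, with path length at most $2K$. Its excess cost is at most $-g+2\le-g/2$ per active episode.

In Instance 2, take $\mathcal E=\frac12\sum_id_i^2$ and $s_i=d_i$. Parts (a) and (c) are immediate. In an active episode, $X=\mathcal E-\Delta\sum_id_i$. Completing the square gives $X\ge-g$, and Cauchy-Schwarz gives $X\ge-2\sqrt{g\mathcal E}$.

Consider the fixed policy $f_t=0$, $a_t=W_{t-1}+\vartheta_{t-1}$. By (3), it satisfies $d_t=\vartheta_{t-1}(1-d_{t-1})$ with $d_1=0$. Thus $d_t=0$ if $\vartheta_{t-1}=0$, and $d_t\in[\Delta-\Delta^2,\Delta]$ otherwise. Its excess cost at time $t$ is:

- zero if $\vartheta_{t-1}=0$;
- at most $-\frac12\Delta^2(1-\Delta^2)$ if $\vartheta_{t-1}=\vartheta_t=\Delta$;
- at most $\frac12\Delta^2$ if $\vartheta_{t-1}=\Delta$ and $\vartheta_t=0$.

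The total per active episode is at most $-\frac{\Delta^2}2\big(\frac{15}{16}(\ell-1)-1\big)\le-g/2$, since $\ell\ge5$. $\square$

**Lemma 2.** *Suppose (6) holds and*
$$J^4\Delta^2\max\{1,qg\}\le\alpha. \tag{7}$$
*In Instance 1, suppose also that $g\ge4$. Then every controller has expected regret at least $\alpha Kg/10$, even if requests reveal the entire past.*

*Proof*: Fix an episode. Condition on the controller's random seed and on everything before the episode. If the episode is not eligible, then $X\ge0$. Suppose it is eligible.

Let $\mathbb P_0$ and $\mathbb P_1$ be the conditional laws when it is inactive and active. Put $\bar e=\mathbb E_0\mathcal E$. We may assume $\bar e<\infty$, since otherwise $\mathbb EX=\infty$.

Let $V$ be the event that a request is made in the episode, and let $F=V\cup\{\mathcal E>g/400\}$. Lemma 1(b) and Markov's inequality give
$$\mathbb E_1X\ge-\frac g{10}-g\,\mathbb P_1(F),\qquad\mathbb P_0(F)\le\mathbb P_0(V)+\frac{400\bar e}g. \tag{8}$$

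Stop the sequence $Y_1,Y_2,\dots$ when the first request is made, before it is answered, or at the end of the episode. This stopped sequence determines $F$. In particular, the content of the answer plays no role.

Let $\mathbb Q$ be the law of the stopped sequence in an active episode with unconditioned Gaussian noise, extending the controller arbitrarily to all observations. Its total variation distance from the corresponding law under $\mathbb P_1$ is at most $\ell p_0$.

By symmetry of $\xi_i$, the relative entropy of its law with respect to $\mathcal N(\mu,\sigma^2)$ is $\mu^2/(2\sigma^2)-\log(1-p_0)$. The chain rule for the stopped sequence and Lemma 1(c) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)\le48J^4\Delta^2(1+\bar e)+2\ell p_0.$$
Apply Pinsker's inequality and $\sqrt x\le\frac1{20}+5x$. Since $120\alpha+6\ell p_0\le1/20$, we obtain
$$\mathbb P_1(F)\le\mathbb P_0(F)+\tfrac1{10}+120J^4\Delta^2\bar e.$$
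Combining this with (8) and Lemma 1(a),
$$\begin{aligned}\mathbb EX&=(1-q)\mathbb E_0X+q\,\mathbb E_1X\\&\ge\big(1-401q-120qgJ^4\Delta^2\big)\bar e-\frac{qg}5-qg\,\mathbb P_0(V)\\&\ge-\frac{qg}5-2qg\,\mathbb P(V).\end{aligned}$$
The last step uses $q\le\alpha$, (7), and $\mathbb P(V)\ge(1-q)\mathbb P_0(V)$.

At most $N$ episodes contain a request. By Markov's inequality, each episode is eligible with probability at least $1-qn_e/K\ge1/2$. The policy in Lemma 1 gains at least $qg/2$ per eligible episode in expectation. Summing over episodes, the expected regret is at least
$$qg\Big(\frac3{10}\cdot\frac{n_e}2-2N\Big)\ge\frac{qgn_e}{10}=\frac{\alpha Kg}{10}.\qquad\square$$

We now derive the three parts of the theorem.

*Part (i).* Use (2) with $\lambda=W_t=\vartheta_t=0$. Let $c_1=0$. For $t\ge2$, let $c_t=\varsigma_ta+2\,\mathrm{dist}(a,[-1,1])$ with independent uniform signs $\varsigma_t$. Every controller has nonnegative expected cost.

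Split $\{2,\dots,T\}$ into $k=1+\lfloor P/2\rfloor$ nearly equal intervals, and choose the better of $a=\pm1$ on each. This policy has path length at most $P$. By Khintchine's inequality, its expected cost is $-\Omega(\sqrt{kT})$. For $\mathcal R^{\rm sw}$, take $P=\Gamma$ and let $\vartheta_t$ alternate between $0$ and $1/4$ on these intervals.

*Part (ii).* Take $K=\lfloor\min\{\Gamma,P\}/2\rfloor$, which lies in $[S/5,S]$, and $n_e=\max\{40N,K\}$. It suffices to prove a bound of order $\Phi/J^2$, where $\Phi=(KT)^{2/3}n_e^{-1/3}\le T$.

If $n_e^2>KT$, then $\Phi\le\sqrt{KT}$. If $\sqrt{T/K}<1600J^2$, then $\Phi\le1600J^2\sqrt{KT}$. Part (i) covers both cases.

Otherwise $n_e\le\sqrt{KT}\le T/10$, so (6) holds. Use Instance 1 with
$$\Delta=\frac1{100J^2}\Big(\frac{n_e^2}{KT}\Big)^{1/3}.$$
Since $qg\le\Delta KT/n_e^2$, condition (7) holds. Moreover,
$$Kg\ge\frac{\Delta KT}{4n_e}=\frac\Phi{400J^2}\ge\frac{\sqrt{KT}}{400J^2}\ge4K.$$
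Thus $g\ge4$, and Lemma 2 proves the claim. The comparator is a switching policy, so the bound also holds for $\mathcal R^{\rm sw}$.

*Part (iii).* Use Instance 2 with
$$K=\lfloor\min\{\Gamma/2,T/400\}\rfloor,\qquad n_e=\max\{40N,\lceil\sqrt{KT}\rceil\},\qquad\Delta=\frac1{100J^2}.$$
Then (6) holds. Also $qg\le KT/n_e^2\le1$, so (7) holds. Since $K$ has the order of $\Gamma$ and $Kg\ge\Delta^2KT/(4n_e)$, Lemma 2 proves the claim. $\blacksquare$

## Appendix B. Proof of Theorem 2

All applied inputs have norm at most $\kappa^2h+\sqrt m+1$. By Assumptions 1 and 2, all states, reconstructed disturbances, subgradients and one step regrets are therefore $\widetilde O(1)$, with known bounds.

Choose $\bar g=\widetilde O(1)$ to bound $\|r_t+\sum_kG^{[k]\top}p_{t+k}\|$ for all $G\in\mathcal G$. Let $\bar z=\widetilde O(1)$, with $\bar z\ge1$, bound the entries of $Z_b-\bar G_b$. Set
$$\beta=\bar z\sqrt{2nmh\log(2nmhT^3)}.$$

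If $\nu>0$, the expected number of calibrations is at most $N/(6\ell_0)$. By a Chernoff bound, the budget would be exceeded with probability at most $2^{-N/\ell_0}\le1/T$. We may therefore analyze the algorithm without the cutoff, at a cost of $\widetilde O(1)$. Definition 2 also gives
$$1/\nu=O(L)\ \text{ if }\nu>0,\qquad T=\widetilde O(\Gamma L)\ \text{ if }\nu=0. \tag{9}$$

Write $v_t=u_t+w_t$ and $\delta_b=\|\widehat G_b-\bar G_b\|$. Call block $b$ *clean* if blocks $b-2,\dots,b+2$ exist and the system is constant on their union. At most $5\Gamma+4$ blocks are not clean.

The first lemma is a version of the persistency of excitation argument in [16].

**Lemma 3.** *If the system is constant in a calibration block $b$, then $G_b^{\rm cal}=\bar G_b$ almost surely.*

*Proof*: Let $(A,B)$ be the system and $(A+E,B+F)$ the fitted pair. The least squares residual is zero, so $Ex_t+Fv_t=0$ at all $\ell_0$ calibration steps. Split these steps into $m(n+1)$ windows of length $n+1$.

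Let $\sum_{i=0}^n\chi_is^i$ be the characteristic polynomial of $A$, with $\chi_n=1$. For a window starting at $t$, the Cayley-Hamilton theorem gives
$$0=\sum_{i=0}^n\chi_i(Ex_{t+i}+Fv_{t+i})=\sum_{j=0}^nQ_jv_{t+j},\qquad Q_j=\chi_jF+\sum_{i>j}\chi_iEA^{i-1-j}B.$$
Because of the dither, the calibration inputs $v_t$ have a joint density. The $m(n+1)$ stacked window vectors thus form a basis of $\mathbb R^{m(n+1)}$ almost surely. Hence every $Q_j$ is zero.

Taking $j=n,n-1,\dots,0$ gives $F=0$ and $EA^kB=0$ for $k<n$. By Cayley-Hamilton, the latter holds for all $k$. Induction then gives $(A+E)^k(B+F)=A^kB$. $\square$

**Lemma 4.** *The estimates satisfy:*

*(a) $\mathbb E\,\#\{b:\widehat G_{b+1}\ne\widehat G_b\}=\widetilde O(\Gamma)$;*

*(b) $\mathbb E\,\#\{b:\delta_b\ne0\}=\widetilde O(\Gamma L)$;*

*(c) $\mathbb E\sum_b\delta_b^2=\widetilde O(\Gamma/\epsilon)$ if $\epsilon>0$.*

*Proof*: Condition on all coins and dithers. In a probe, $x_{t_b+k}$ equals $\bar G_b^{[k]}\varsigma$ plus a vector determined before $\varsigma$ is drawn. The errors $Z_b-\bar G_b$ of successive probes are therefore martingale differences.

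Apply Azuma's inequality to each entry and take a union bound. With probability at least $1-1/T$, the mean of any $j$ consecutive errors has norm at most $\beta/\sqrt j$. We work on this event. Its complement contributes $O(1)$ to the expectations of the counts in (a) and (b), and to that of $\sum_bI_b\delta_b^2$.

Partition the blocks into at most $\Gamma$ single blocks in which the system is not constant, and at most $\Gamma+1$ runs on which it is constant. Each single block contributes $O(1)$ to the three quantities. Fix a run.

After the first calibration in the run, the estimate is exact by Lemma 3, and the list contains only probes from this run. No further alarm occurs in the run. If $\nu>0$, the expected wait for this calibration is at most $1/\nu$ blocks. Together with (9), this proves (b).

After the first alarm in the run, the list again contains only probes from this run. At any later alarm with window $j$, the old error exceeds $2\beta/\sqrt j\ge2/\sqrt T$, and the new error is at most $\beta/\sqrt j$. Each such alarm halves the error. Since $\mathcal G$ has diameter $O(1)$, there are $O(\log T)$ alarms in the run. This proves (a).

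Consider the run up to and including its first calibration block, or the whole run if there is none. Split it after each alarm. On each piece the error is a constant $\delta$. If the piece contains $j+1\ge2$ probes, the $j$th raised no alarm, so $\delta\le4\beta/\sqrt j$. Each piece thus contributes $O(\beta^2)$ to $\sum_bI_b\delta_b^2$, and
$$\mathbb E\sum_bI_b\delta_b^2=\widetilde O(\Gamma).$$
Since $I_b$ is independent of $\delta_b$, (c) follows. $\square$

**Lemma 5.** *For each clean block $b$ there is a linear map $\mathcal L_b$ of norm $\widetilde O(\delta_b+1/T)$, depending only on $\widehat G_b$ and the system in that block, such that*
$$M\mathbf w_t=M\widehat{\mathbf w}_t+\mathcal L_b(M)\phi_t+\widetilde O(1/T)$$
*for all $M\in\mathcal M$ and all $t$ in the block.*

*Proof*: Let $(A,B)$ be the system and put $\Lambda=B^+[I,-A]$. Then
$$\Lambda\mathcal T(\bar G_b)=[I,0,\dots,0,-B^+A^hB]=\Pi+O(1/T).$$
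The matrix $\Lambda$ is feasible in the definition of $\widehat\Lambda_b$. Hence $\|\widehat\Lambda_b\mathcal T(\widehat G_b)-\Pi\|=O(\delta_b+1/T)$. The same order of bound holds for $D_b=\Pi-\widehat\Lambda_b\mathcal T(\bar G_b)$.

For $t-h\le s<t$, put $\mathbf v_s=(v_s,\dots,v_{s-h})$. Stability gives $\zeta_s=\mathcal T(\bar G_b)\mathbf v_s+\widetilde O(1/T)$. Therefore
$$w_s-(\widehat\Lambda_b\zeta_s-u_s)=D_b\mathbf v_s+\widetilde O(1/T).$$
Each entry of $\mathbf v_s$ equals $\Lambda\zeta_{s'}$ for some $t-2h\le s'<t$. So $\mathbf v_s$ is a linear function of $\phi_t$, of norm $\widetilde O(1)$, depending only on $\Lambda$ and $t-s$. Multiply by $M^{[t-s]}$ and sum over $s$. $\square$

We now bound the regret. Fix a comparator of path length at most $P$, and abbreviate $M^\star_{t_b}$ to $M_b^\star$. Set $\Theta_b^\star=\mathcal L_b(M_b^\star)$ in clean blocks and $\Theta_b^\star=0$ otherwise. Lemmas 4(a) and 5 give
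$$\|\Theta_b^\star\|=\widetilde O(\delta_b+1/T),\qquad\mathbb E\sum_b\|\Theta_{b+1}^\star-\Theta_b^\star\|=\widetilde O(P+\Gamma). \tag{10}$$
Choose $\bar R=\widetilde O(1)$ as a uniform bound on $\|\Theta_b^\star\|$.

**Linearization.** By (1), $x_t-x_t^\star=\sum_{k\ge1}G_{t-k}^{[k]}(u_{t-k}-u^\star_{t-k})$. Convexity and truncation at lag $h$ give
$$R_T(M^\star)\le\sum_t\Big\langle r_t+\sum_{k=1}^hG_t^{[k]\top}p_{t+k},\ u_t-u_t^\star\Big\rangle+\widetilde O(1),$$
where terms with $t+k>T$ are omitted. Blocks that contain a probe or are not clean contribute $\widetilde O(1)$ each. The dithers and the leftover steps contribute $\widetilde O(1)$ in total.

Since $\|u_t^\star\|\le\kappa^2h$, the distance from $\tilde u_t$ to its projection is at most $\langle\mu_t,\tilde u_t-u_t^\star\rangle$. In a clean block without a probe, the summand above is therefore at most $\langle g_t(\bar G_b),\tilde u_t-u_t^\star\rangle$, apart from the dither.

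Replacing $M_t^\star$ by $M_b^\star$ costs $\widetilde O(P)$ in total. Using (4) and Lemma 5, and restoring the excluded blocks at a cost of $\widetilde O(1)$ each, we obtain
$$\mathbb ER_T(M^\star)\le\mathbb E[\mathrm I]+\mathbb E[\mathrm{II}]+\widetilde O(\Gamma+P+\epsilon T), \tag{11}$$
where
$$\mathrm I=\sum_b\langle\nabla_b(\bar G_b),M_b-M_b^\star\rangle,\qquad\mathrm{II}=\sum_b\langle\nabla'_b(\bar G_b),\Theta_b-\Theta_b^\star\rangle.$$
These sums omit the last two blocks. Note that $P\le\sqrt{TP}$.

We use the following form of Zinkevich's bound [17]. Let $z_{i+1}=\mathrm{Proj}(z_i-\eta\nabla_i)$ on a closed convex set of diameter $D$. For arbitrary vectors $\nabla_i$ and arbitrary points $z_i^\star$ in the set,
$$\sum_i\langle\nabla_i,z_i-z_i^\star\rangle\le\frac{D^2+2D\sum_i\|z_{i+1}^\star-z_i^\star\|}{2\eta}+\frac\eta2\sum_i\|\nabla_i\|^2. \tag{12}$$
It follows by expanding $\|z_{i+1}-z_i^\star\|^2$ and summing. We apply it pathwise to each of the three interleaved sequences in (5).

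**Tunings A and B.** Here $\Theta_b=0$, so $\mathrm{II}\le\widetilde O(1+\sum_b\delta_b)$ by (10). Replacing $\bar G_b$ by $\widehat G_b$ in $\mathrm I$ costs $\widetilde O(\sum_b\delta_b)$. Then (11) and (12) give
$$\mathbb ER_T(M^\star)\le\widetilde O\Big(\sqrt{T(1+P)}+\Gamma+\epsilon T+\mathbb E\sum_b\delta_b\Big).$$
For Tuning A, Lemma 4(b) and $L\ge1/2$ yield
$$\mathbb ER_T(M^\star)\le\widetilde O\big(\sqrt{T(1+P)}+\Gamma L\big). \tag{13}$$
For Tuning B, Cauchy-Schwarz and Lemma 4(b) and (c) give $\mathbb E\sum_b\delta_b=\widetilde O(\Gamma\sqrt{L/\epsilon})$. Substituting $\epsilon$,
$$\mathbb ER_T(M^\star)\le\widetilde O\big(\sqrt{T(1+P)}+(\Gamma^2LT)^{1/3}\big). \tag{14}$$

**Tuning C, term I.** Condition on the history through block $b+1$. This fixes $M_b$, $\widehat G_b$ and the affine function $\nabla_b(\cdot)$.

If $b$ is clean, the conditional mean of $\widetilde G_b$ is $\bar G_{b+2}=\bar G_b$. This follows from Lemma 3 when $\nu>0$, and from unbiasedness of the probe when $\nu=0$. In every block the conditional mean is $O(1)$. Since $M^\star$ is deterministic,
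$$\mathbb E[\mathrm I]\le\mathbb E\sum_b\langle\nabla_b(\widetilde G_b),M_b-M_b^\star\rangle+\widetilde O(\Gamma).$$

If $\nu=0$, then $\mathbb E\sum_b\|\nabla_b(\widetilde G_b)\|^2=\widetilde O(T/\epsilon)$. If $\nu>0$, then $\|G^{\rm cal}_{b+2}-\widehat G_b\|=\delta_b$ for clean $b$, so this expectation is
$$\widetilde O\Big(T+\nu^{-1}\Big(\Gamma+\mathbb E\sum_b\delta_b^2\Big)\Big).$$
By (9) and Lemma 4(c), it is $\widetilde O(T+\Gamma L/\epsilon)$ in both cases. Since $S=1+P$ in this tuning, (12) gives
$$\mathbb E[\mathrm I]\le\widetilde O\big(\sqrt{ST}+\sqrt{S\Gamma L/\epsilon}+\Gamma\big).$$

**Tuning C, term II.** We have $\langle2\Theta_b,\Theta_b-\Theta_b^\star\rangle\ge\|\Theta_b\|^2-\|\Theta_b^\star\|^2$. Thus (10), (12) and $P\le\Gamma$ give
$$\mathbb E\sum_b\Big[\langle\nabla'_b(\widehat G_b),\Theta_b-\Theta_b^\star\rangle+\|\Theta_b\|^2-\|\Theta_b^\star\|^2\Big]\le\widetilde O(\sqrt{\Gamma T}).$$
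The gradient error has norm $\widetilde O(\delta_b)$. By Young's inequality,
$$\langle\nabla'_b(\bar G_b)-\nabla'_b(\widehat G_b),\Theta_b-\Theta_b^\star\rangle\le\|\Theta_b\|^2+\|\Theta_b^\star\|^2+\widetilde O(\delta_b^2).$$
When these two bounds are added, the terms $\|\Theta_b\|^2$ cancel. By (10) and Lemma 4(c),
$$\mathbb E[\mathrm{II}]\le\widetilde O\big(\sqrt{\Gamma T}+\Gamma/\epsilon\big).$$
Substituting both terms and the value of $\epsilon$ in (11),
$$\mathbb ER_T(M^\star)\le\widetilde O\big(\sqrt{\Gamma T}+(S\Gamma LT)^{1/3}\big). \tag{15}$$

If $\Gamma L$ attains the minimum in Theorem 2, use (13). Otherwise use (14) when $S=\Gamma$, and (15) when $S<\Gamma$. $\blacksquare$
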